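\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newenvironment{sciabstract}{\begin{quote}\footnotesize}{\end{quote}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{\bf Improving the conditioning of real symmetric quasiseparable
systems by a diagonal shift, independently of their size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{sciabstract}
Let $A$ be a real symmetric, possibly indefinite, matrix whose blocks above the
diagonal have rank at most $w$. We prove that for every $h>0$ there is a real
diagonal $D$ with $\|D\|\le h$ and $\|(A+D)^{-1}\|\le K_w/h$. The constant $K_w$
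depends on neither the size nor the norm of $A$; our bound for it grows very
rapidly with $w$. It follows that if $B$ is real and $BB^T$ has this structure,
then row weights close to one open a gap in the singular values of $B$ at any
prescribed level. For the weighted system, truncated SVD and Leonov's MPMI method
are Lipschitz stable under small matrix errors, uniformly in the size. For real
symmetric band matrices, a randomized algorithm with expected cost linear in the
size finds a shift for which the condition number is polynomial in the bandwidth
and in $\|A\|/h$. The main theorem fails for complex Hermitian matrices, and $K_w$
grows at least as $\sqrt{w/\ln w}$.
\end{sciabstract}

\section{Introduction}

Discretized differential and integral equations lead to large systems of linear
algebraic equations (SLAEs) that are nearly or exactly singular. A.S.~Leonov
\cite{leonov24} proposed to make the condition number of such a system the direct
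target of regularization. His MPMI method, which comes from the theory of minimal
pseudoinverse matrices \cite{leonov87}, replaces the matrix by a nearby one that is
better conditioned.

Two questions arise as the size $n$ grows. First, the new matrix is assembled from
a singular value decomposition (SVD), so any band or low-rank structure is lost.
Can an improvement of the same order be had within the structure? Second, a small
condition number of the new matrix protects only against errors in the right-hand
side. The effect of errors in the original matrix, rounding errors among them,
also depends on the gap between the retained and the discarded singular values.
This gap may be of order $1/n$ at every truncation level. Can the dependence on
$n$ be removed?

We answer both questions for real \emph{quasiseparable} matrices, that is, for
matrices whose off-diagonal blocks have rank at most a fixed number $w$. The class
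contains band matrices, their inverses, and discretized Green's and Volterra
operators with degenerate kernels. The main result, Theorem~\ref{main}, says that
in the symmetric case \emph{it is enough to change the diagonal}. A real diagonal
shift of norm at most $h$ brings the norm of the inverse down to $K_w/h$. Apart
from the factor $K_w$, no perturbation of norm $h$ can guarantee more. For a
nonsymmetric or rectangular real matrix $B$ with quasiseparable $BB^T$, the same
theorem yields weights for the equations that create a singular value gap
independent of $n$ (Theorem~\ref{weights}).

The proof of Theorem~\ref{main} gives $K_w\le\exp((Cw)^w)$ and no efficient
algorithm. For real symmetric band matrices we therefore give a second
construction (Theorem~\ref{band}). It loses the optimal order in $h$, but its bound
is polynomial in $w$ and $\|A\|/h$, and its expected cost is linear in $n$.

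Sect.~2 fixes notation and reviews earlier methods. Sect.~3 contains three lemmas.
The main theorem and the resulting solution scheme are justified in Sect.~4, and
the method for band matrices in Sect.~5. Examples that limit possible extensions
are given in Sect.~6, together with conclusions.

\section{On some known ways of improving conditioning}

Vectors carry the Euclidean norm and matrices the spectral norm $\|\cdot\|$. The
singular values of $M$ are $\rho_1(M)\ge\rho_2(M)\ge\dots$, continued by zeros, and
$\|M\|_*$ is their sum. For an $n\times n$ matrix we write
$\rho_{\min}=\rho_n$. Let $H_k(M)$ be the block in rows $1,\dots,k$ and columns
$k+1,\dots,n$. The \emph{order} of $M$ is
\[
\ord M=\max_k\operatorname{rank}H_k(M).
\]
The order does not depend on the diagonal, and $\ord M^{-1}=\ord M$ \cite{fm}. If
$M_{jl}=0$ for $|j-l|>w$, then $\ord M\le w$. For a square $B$, block
multiplication gives $\ord(BB^T)\le\ord B+\ord B^T$. The letter $C$ stands for
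positive absolute constants, which may change from line to line.

Two methods based on the SVD will be used. For a real matrix
$B=\sum_k\rho_kp_kq_k^T$ in SVD form and a level $\tau>0$, put
\begin{equation}\label{filter}
T_\tau(B)=\sum_{\rho_k\ge\tau}\frac{q_kp_k^T}{\rho_k\,x(\rho_k/\tau)}.
\end{equation}
The truncated SVD (TSVD) method has $x\equiv1$. In the MPMI method
\cite{leonov24}, $x(t)$ is the root in $[1,\frac32]$ of
$x^4-x^3=\frac{27}{16}t^{-4}$; the parameter used in \cite{leonov24} equals
$\frac{27}{16}\tau^4$. In both cases $\|T_\tau(B)\|\le1/\tau$. The role of the
singular value gap in the perturbation theory of TSVD, and the distinction between
well-determined and ill-determined numerical rank, are explained by Hansen
\cite{hansen}.

Shifts, in contrast, preserve structure. If $A$ is positive semidefinite,
Lavrentiev's shift \cite{lavr} gives $\|(A+hI)^{-1}\|\le1/h$. Tikhonov's method
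corresponds to the diagonal shift
$\bigl(\begin{smallmatrix}hI&B\\B^T&-hI\end{smallmatrix}\bigr)$, which has the same
bound. For a general symmetric $A$ the bound holds for $A+\ii hI$, but this matrix
is no longer real. A random real diagonal shift gives $O(n/h)$ with constant
probability, by Wegner's estimate \cite{wegner}. Recent bounds for cheap random
perturbations \cite{cddr}, and for deterministic diagonal perturbations that
separate the eigenvalues of tridiagonal matrices \cite{zhu}, also depend on $n$.

The closest results without dependence on $n$ concern infinite matrices. That a
weak modulation opens a gap in a periodic chain goes back to Peierls
\cite{peierls}. Avila, Bochi and Damanik \cite{abd} open gaps by small changes of
the potential for tridiagonal Schr\"odinger operators generated by certain
strictly ergodic systems; see \cite{dl} for Jacobi matrices. An and Liu
\cite{anliu}, and also Bols \cite{bols}, deduce from Lin's theorem on almost
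commuting matrices that every bounded Hermitian band operator on
$\ell^2(\mathbb Z)$ is a norm limit of invertible Hermitian ones. Their
perturbations are not diagonal and need not respect the given band. For real
matrices, Theorem~\ref{main} gives a diagonal perturbation and a gap proportional
to its norm, and it also covers dense quasiseparable matrices.

Finally, we need the Hankel-norm approximation theorem of van der Veen and Dewilde
(\cite{vd}; see also \cite[Ch.~10]{dv}).

\medskip\noindent
(VD) \emph{Let $T$ be a strictly upper triangular complex matrix, and let
$\gamma>0$ differ from the singular values of all the blocks $H_k(T)$. Then there
is a strictly upper triangular $T_1$ such that, for every $k$, we have
$\|H_k(T-T_1)\|\le\gamma$, and the rank of $H_k(T_1)$ is at most the number of
singular values of $H_k(T)$ exceeding $\gamma$.}

\section{Auxiliary statements}

The first lemma is a matrix counterpart of the classical estimate of a transfer
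function by the sum of its Hankel singular values \cite{glover}.

\begin{lemma}\label{tri}
If $T$ is strictly upper triangular, then $\|T\|\le4\pi\max_k\|H_k(T)\|_*$.
\end{lemma}
Proof. Denote the maximum by $\sigma$. It suffices to estimate $x^TTy$ for unit
vectors with all $m_j=|x_j|^2+|y_j|^2$ positive. Cut $[0,2]$ into consecutive
intervals $J_j$ of lengths $m_j$, and for $0<s<2$ put
\[
Q^s_{jl}=\frac{x_jy_l}{m_jm_l}\int_{J_j}\!\int_{J_l}
\frac{\mathbf 1_{\{a<s<b\}}}{b-a}\,db\,da .
\]
By Hilbert's inequality, the kernel in this integral defines an operator of norm
at most $\pi$ on $L^2$. The functions $m_j^{-1/2}\mathbf 1_{J_j}$ are orthonormal,
and $|x_j|,|y_j|\le m_j^{1/2}$. Hence $\|Q^s\|\le\pi$.

If $s$ is inside $J_k$, then $Q^s_{jl}=0$ unless $j\le k\le l$. The nonzero
entries of $T$ in these positions belong to $H_k(T)$ or to the first column of
$H_{k-1}(T)$. Therefore $|\sum_{j,l}T_{jl}Q^s_{jl}|\le2\pi\sigma$. Since
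$\int_0^2Q^s_{jl}\,ds=x_jy_l$ for $j<l$, integration gives
$|x^TTy|\le4\pi\sigma$. $\square$

\begin{lemma}\label{reduce}
Let $R=R^T$ be complex, $\ord R\le p$ with $p\ge1$, and
$\rho_p(H_k(R))\le\eps$ for all $k$, where $\eps>0$. Then there is $R_1=R_1^T$
with $\ord R_1\le p-1$ and $\|R-R_1\|\le60p\eps$.
\end{lemma}
Proof. Apply (VD) to the strictly upper part $T$ of $R$, with
$\eps<\gamma<1.1\eps$. Then $\ord T_1\le p-1$ and
$\|H_k(T-T_1)\|_*\le2p\gamma$. By Lemma~\ref{tri}, $\|T-T_1\|\le8\pi p\gamma$. Take
$R_1=\operatorname{diag}R+T_1+T_1^T$. $\square$

\medskip
Call a complex matrix $A$ \emph{dissipative} if $A=A^T$ and $\im A$ is positive
semidefinite. Real symmetric matrices are dissipative. For dissipative $A$, real
diagonal $D$ and $\eta>0$, put
\begin{equation}\label{res}
R=\eta(A+D+\ii\eta I)^{-1}.
\end{equation}
Substituting $y=Rx$ in $\im y^*(A+D)y\ge0$ gives
\begin{equation}\label{diss}
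\|Rx\|^2\le-\im x^*Rx\ \text{ for all }x,\qquad\text{equivalently}\qquad
\|R+\tfrac\ii2I\|\le\tfrac12 .
\end{equation}
In particular $\|R\|\le1$. Conversely, if $R=R^T$ and
$\|R+\frac\ii2I\|<\frac12$, then $R$ is invertible and $R^{-1}-\ii I$ is
dissipative.

The next lemma is the main step. It shows that a suitable real shift almost lowers
the order of $R$, in all the blocks $H_k$ at once. The shift maximizes a
determinant, in the spirit of the maximal-volume principle \cite{gt}.

\begin{lemma}\label{key}
Let $p\ge1$ and $0<\eps\le1$, and put
\[
b=8\sqrt p\,\eps^{-2},\qquad \mu_0=\tfrac14\eps^2(100b)^{-8p},\qquad
\eta=\mu_0/(10^4b).
\]
For every dissipative $A$ with $\ord A\le p$ there is a real diagonal $D$,
$\|D\|\le1$, such that the matrix \eqref{res} satisfies
$\rho_p(H_k(R))\le\eps$ for all $k$.
\end{lemma}
Proof. 1) \emph{Choice of $D$.} A matrix of order at most $p$ has a representation
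$A_{jl}=g_j^TB_{j+1}\cdots B_{l-1}f_l$ for $j<l$, with $g_j,f_l\in\mathbb C^p$ and
$p\times p$ matrices $B_j$ \cite[Ch.~3]{dv}. Perturb the $B_j$ slightly to make
them invertible, define the lower triangle by symmetry, and add a small multiple
of $\ii I$ to restore dissipativity. The strictly upper part is now that of a
matrix of rank at most $p$. The assertion of the lemma survives passage to a limit
in $A$, because $D$ ranges over a compact set. So we may assume that $A$ is a lower
triangular matrix $N$ plus a matrix of rank at most $p$.

Let $I_j=[\frac12,1]$ if $\re N_{jj}\ge0$, and $I_j=[-1,-\frac12]$ otherwise.
Choose $D=\operatorname{diag}(d_j)$ to maximize
\[
\Phi(D)=\frac{|\det(A+D+\ii\eta I)|}{\prod_j|N_{jj}+d_j+\ii\eta|},
\qquad d_j\in I_j .
\]
Each factor in the denominator is at least $\frac12$, and $\Phi>0$. For each $j$
fix a sign $s_j$ with $d_j+s_j/4\in I_j$.

The matrix $\eta(N+D+\ii\eta I)^{-1}$ is lower triangular, and its diagonal
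$Y=\operatorname{diag}(y_j)$ satisfies $\|Y\|\le2\eta$. It differs from $R$ by a
matrix of rank at most $p$. Thus $F=R-Y$ is symmetric, $\|F\|\le2$, and
\begin{equation}\label{pair}
F_{jl}=u_j^Tv_l\quad(j\le l),\qquad u_j,v_l\in\mathbb C^p .
\end{equation}
Let $U,V$ have rows $u_j^T,v_j^T$; a subscript will indicate a range of rows.
Suppose that $\rho_p(H_k(R))>\eps$ for some $k$. We shall increase $\Phi$.

2) \emph{A cluster of indices.} Since $H_k(R)=U_{\le k}V_{>k}^T$ has rank $p$, we
may change the factorization $UV^T$ so that $V_{>k}$ has orthonormal columns. Then
$\rho_p(U_{\le k})>\eps$. Let $a\le k$ be the least index with
$\rho_p(U_{\le a})\ge\eps/2$. Some unit vector $\xi$ satisfies
$\|U_{<a}\xi\|<\eps/2$, whereas $\|U_{\le k}\xi\|>\eps$. Also
$U_{\le a}V_{\ge a}^T$ is a submatrix of $F$, so $\|V_{\ge a}\|\le4/\eps$. Hence
\[
\sum_{j=a}^k\|u_j\|^2\ge\tfrac34\eps^2,\qquad
\sum_{j=a}^k\|v_j\|^2\le16p\,\eps^{-2}.
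\]
Put $m_j=\|u_j\|$. The indices with $\|v_j\|>bm_j$ contribute at most $\eps^2/4$
to the first sum. Discard them, and also those with $m_j=0$.

For the remaining $j\in[a,k]$, the points $(u_j,v_j)/m_j$ lie in a ball of radius
$2b$ in $\mathbb R^{4p}$. With $\theta=1/(1000b)$, this ball is covered by at most
$(9b/\theta)^{4p}\le(100b)^{8p}$ sets of diameter $\theta$. So there is a set $S$
of such indices, with a common sign $s_j=s$, whose points lie in one of the
covering sets, and for which
\[
\mu=\sum_{j\in S}m_j^2\ge\mu_0 .
\]
Let $(u,v)$ be one of these points and $\beta=u^Tv$. By \eqref{pair},
\begin{equation}\label{rankone}
\Bigl|\frac{F_{jl}}{m_jm_l}\Bigr|\le b,\qquad
\Bigl|\frac{F_{jl}}{m_jm_l}-\beta\Bigr|\le2b\theta=0.002
\end{equation}
for $j\le l$ in $S$. Because $F=F^T$, this holds for \emph{all} $j,l\in S$. Thus
$F$ is nearly of rank one on $S$.

3) \emph{The number $\beta$ is not small.} Let $e$ be the unit vector with
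$e_j=m_j/\sqrt\mu$ on $S$ and zeros elsewhere. The components of $Re$ with numbers
above $k$ form the vector $V_{>k}\sum_je_ju_j$. The sum here equals
$\sqrt\mu\sum_{j\in S}e_j^2\,u_j/m_j$ and is within $\theta\sqrt\mu$ of
$\sqrt\mu\,u$. Now \eqref{diss} and \eqref{rankone} give
\[
\mu(1-\theta)^2\le\|Re\|^2\le|e^TRe|\le\mu(|\beta|+0.002)+2\eta .
\]
Hence $|\beta|\ge\frac12$.

4) \emph{Increasing $\Phi$.} Put $t=8/\mu$ and add $st\eta$ to every $d_j$ with
$j\in S$. This is allowed, since $t\eta\le8/(10^4b)<\frac14$. The value of $\Phi$ is
multiplied by
\[
\frac{|\det(I+stR_{SS})|}{|\det(I+stY_{SS})|}=|\det(I+X)|,\qquad
X_{jl}=\frac{stF_{jl}}{1+sty_j}\quad(j,l\in S).
\]
We have $|(1+sty_j)^{-1}-1|\le0.0032/b$. Restricting $e$ to $S$, we get from
\eqref{rankone}
\[
X=8s\beta\,ee^T+E,\qquad |E_{jl}|\le e_je_l/10 .
\]
The last bound gives $|\operatorname{tr}E^r|\le10^{-r}$ and
$|e^TE^re|\le10^{-r}$ for $r\ge1$. Consequently $|\det(I+E)|\ge\frac9{10}$ and
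$|e^T(I+E)^{-1}e|\ge\frac89$. Therefore
\[
|\det(I+X)|=|\det(I+E)|\,\bigl|1+8s\beta\,e^T(I+E)^{-1}e\bigr|
\ge\tfrac9{10}\bigl(\tfrac{32}9-1\bigr)>1,
\]
contrary to the choice of $D$. $\square$

\section{Formulation of the problem, the main theorem and a solution scheme}

The difficulties named in the introduction are present even for tridiagonal
matrices.

\begin{example}\label{ex}
The three-point smoothing matrix.
\end{example}
The matrix $B=\frac14\operatorname{tridiag}(1,2,1)$ has eigenvalues
$\cos^2\frac{\pi j}{2n+2}$, $1\le j\le n$, with spacing at most $\pi/(2n+2)$. For
$A=B-\frac12I$, every scalar shift with $|t|\le\frac14$ leaves
$\rho_{\min}(A+tI)=O(1/n)$. Next, fix any $\tau\in(0,1)$ and let $n$ be large.
Interchange the two eigenvalues of $B$ on either side of $\tau$, keeping the
eigenvectors. This changes $B$ by $O(1/n)$ and does not change its spectrum. Yet
$T_\tau(B)$ changes by at least $\frac23$, in both the TSVD and the MPMI method.
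$\square$

\medskip
We therefore look for a shift that varies along the diagonal.

\begin{theorem}\label{main}
For every integer $w\ge1$ there is a constant $K_w$,
$1\le K_w\le\exp((Cw)^w)$, with the following property. For every real symmetric
matrix $A$ of any size with $\ord A\le w$, and every $h>0$, there is a real
diagonal $D$ such that
\[
\|D\|\le h,\qquad \|(A+D)^{-1}\|\le K_w/h .
\]
In particular, the condition number of $A+D$ is at most $K_w(1+\|A\|/h)$.
\end{theorem}
Proof. We show by induction on $p$ that there is $c_p\in(0,1]$ such that every
\emph{dissipative} $A$ with $\ord A\le p$ admits a real diagonal $D$ with
$\|D\|\le1$ and $\rho_{\min}(A+D)\ge c_p$. The theorem follows by applying this to
$A/h$. For $p=0$ the matrix is diagonal, and suitable $d_j=\pm1$ give $c_0=1$.

Let $p\ge1$, $c=c_{p-1}$, $\eps=c/(10^4p)$ and $\alpha=60p\eps=0.006c$. Take
$\eta$, $D$ and $R$ from Lemma~\ref{key}. Since $\ord R\le p$, Lemma~\ref{reduce}
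gives a symmetric $R_1$ with $\ord R_1\le p-1$ and $\|R_1-R\|\le\alpha$. Put
\[
R_2=(1-2\alpha)(R_1+\tfrac\ii2I)-\tfrac\ii2I .
\]
By \eqref{diss}, $\|R_2+\frac\ii2I\|\le\frac12(1-4\alpha^2)<\frac12$ and
$\|R_2-R\|\le2\alpha$. Thus $A_2=R_2^{-1}-\ii I$ is dissipative and has order at
most $p-1$. Let $D_2$ be its shift from the induction hypothesis. Then
\[
\bigl(I+(D_2-\ii I)R_2\bigr)^{-1}=(A_2+\ii I)(A_2+D_2)^{-1}
=I+(\ii I-D_2)(A_2+D_2)^{-1}
\]
has norm at most $1+\sqrt2/c\le3/c$. Hence
\[
\rho_{\min}\bigl(I+(D_2-\ii I)R\bigr)\ge c/3-2\sqrt2\,\alpha\ge c/4 .
\]
The matrix on the left equals $\eta^{-1}(A+D+\eta D_2)R$, and $\|R\|\le1$. So
$\rho_{\min}(A+D+\eta D_2)\ge\eta c/4$, where $\|D+\eta D_2\|\le2$. Applying this
conclusion to $2A$ and dividing by two completes the step, with $c_p=\eta c/8$.

Finally, $\ln(1/\eta)\le Cp\ln(2p/c_{p-1})$. The numbers
$L_p=\ln(1/c_p)+p+1$ therefore satisfy $L_0=1$ and $L_p\le CpL_{p-1}$, whence
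$L_w\le(Cw)^w$. $\square$

\begin{remark}\rm
The theorem holds with the same constant for bounded real symmetric operators on
$\ell^2(\mathbb Z)$ with $A_{jl}=0$ for $|j-l|>w$. Take an entrywise limit $D$ of a
subsequence of the shifts of growing finite sections. The inequality
$\|(A+D)x\|\ge h\|x\|/K_w$ holds for finitely supported $x$, hence for all $x$, and
$A+D$ is self-adjoint.
\end{remark}

Now consider a system $Bz=u$ with a real $m\times n$ matrix such that
$\ord(BB^T)\le w$. The right-hand side is known approximately:
$\|u_\delta-u\|\le\delta$.

\medskip
\textbf{Scheme} with a level $\tau>0$ and a tolerance $0<\eps\le\frac12$.

1) Find the shift $D$ of Theorem~\ref{main} for $A=\tau^{-2}BB^T-I$ and $h=\eps$.

2) Multiply the equations by the diagonal weights $W=(I-D)^{-1/2}$.

3) Put $z_\delta=T_\tau(WB)Wu_\delta$, using either version of \eqref{filter}.

\medskip
Step 2) does not alter the solutions of a compatible system or the zero pattern of
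$B$. It does, however, give the system a well-determined numerical rank.

\begin{theorem}\label{weights}
Let $B$ be real, $\ord(BB^T)\le w$ and $\gamma=\eps/(4K_w)$. Then:

1) $\|W-I\|\le\eps$, and $WB$ has no singular values in the interval
$((1-\gamma)\tau,(1+\gamma)\tau)$;

2) for every real $E$ with $\|E\|\le\gamma\tau/3$, and with the same $W$, the
matrices $T_\tau(W(B+E))$ and $T_\tau(WB)$ have equal ranks, and
\[
\|T_\tau(W(B+E))-T_\tau(WB)\|\le\frac{C\|E\|}{\gamma\tau^2};
\]

3) if the exact system is compatible and its normal solution is $\bar z=B^Tv$, then
$\|z_\delta-\bar z\|\le\frac32(\tau\|v\|+\delta/\tau)$.
\end{theorem}
Proof. 1) For $|d|\le\eps\le\frac12$ we have $|(1-d)^{-1/2}-1|\le\eps$. Moreover,
\[
\tau^{-2}(WB)(WB)^T-I=W(A+D)W,\qquad \|W^{-1}\|^2\le\tfrac32 .
\]
So every singular value $\rho$ of $WB$ satisfies
$|\rho^2/\tau^2-1|\ge2\eps/(3K_w)=\frac83\gamma$. This excludes
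$|\rho/\tau-1|<\gamma$, because $\gamma\le\frac18$.

2) By scaling, let $\tau=1$. Since $\|WE\|\le\gamma/2$, no singular value crosses
the interval $(1-\gamma/2,1+\gamma/2)$ or enters it. This proves the equality of
ranks. Let $\chi$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on
$[1+\gamma/2,\infty)$, with $|\chi^{(r)}|\le C\gamma^{-r}$ for $r=0,1,2$. Let $g$
be the odd extension of $\chi(\rho)/(\rho x(\rho))$. For $M=WB$ and for
$M=W(B+E)$, the matrix $T_1(M)$ is the lower left block of
$g\bigl(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\bigr)$.

The derivative of $x^4-x^3$ is at least one on $[1,\frac32]$, so $x(\rho)$ is a
smooth function of $\rho^{-4}\in[0,1]$. Hence $g\in L^2$,
$\|g'\|_{L^2}\le C\gamma^{-1/2}$ and $\|g''\|_{L^2}\le C\gamma^{-3/2}$. Write
$g(\rho)=\int\hat g(t)e^{\ii t\rho}dt$. The Cauchy--Schwarz inequality on
$|t|\le1/\gamma$ and on $|t|>1/\gamma$ gives $\int|t\hat g(t)|\,dt\le C/\gamma$. It
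remains to use $\|e^{\ii tX}-e^{\ii tX'}\|\le|t|\,\|X-X'\|$ for real symmetric
$X,X'$.

3) For $t\ge1$, both methods satisfy
$0\le1-1/x(t)\le\min(\frac13,\frac{27}{16}t^{-4})\le1/t$. With $M=WB$ this gives
$\|(I-T_\tau(M)M)M^T\|\le\tau$. Now use $\bar z=M^TW^{-1}v$, $Wu=M\bar z$,
$\|T_\tau(M)\|\le1/\tau$ and $\|W^{\pm1}\|\le\frac32$. $\square$

\medskip
Thus the usual accuracy estimate is kept up to the factor $\frac32$, and the
instability of Example~\ref{ex} disappears. The error $E$ need not have any
structure.

\section{A specific method for band matrices}

Here we count arithmetic operations in exact arithmetic. Drawing a random number
counts as one operation.

\begin{theorem}\label{band}
Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|\le1$ and $A_{jl}=0$ for
$|j-l|>w$, where $w\ge1$. Let $0<h\le1$ and $\Lambda=\ln(3w/h)$. There is a
randomized algorithm with expected cost $O(nw^3\Lambda)$ whose output is always a
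real diagonal $D$ with
\[
\|D\|\le h,\qquad\|(A+D)^{-1}\|\le Cw^9\Lambda^6h^{-5}.
\]
\end{theorem}

The method starts from the imaginary shift $\ii\eta I$ and replaces its entries,
group by group, by real \emph{Cauchy variables}, with density
$\eta/(\pi(\zeta^2+\eta^2))$. Such a replacement preserves the mean of a bounded
analytic function, as in Lloyd's model \cite{lloyd}. The groups are chosen
adaptively to make the inverse fluctuate. The idea that fluctuations force a
fractional moment to decay is taken from work on random band matrices
\cite{schenker}.

\begin{lemma}\label{herg}
Let $f$ be rational and analytic in the upper half-plane, with $g=-\im f\ge0$
there, and let $\zeta$ be a Cauchy variable. Then
$\mathbb E\sqrt{g(\zeta)}\le\sqrt{g(\ii\eta)}$. If
$\eta|f'(\ii\eta)|\ge g(\ii\eta)/8$, then
$\mathbb E\sqrt{g(\zeta)}\le e^{-1/512}\sqrt{g(\ii\eta)}$.
\end{lemma}
Proof. If $g(\ii\eta)=0$, then $g\equiv0$. Otherwise normalize $g(\ii\eta)=1$. The
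substitution $z=\ii\eta(1+\omega)/(1-\omega)$ carries the law of $\zeta$ to the
uniform measure $\lambda$ on the unit circle. By Herglotz's theorem, $g$ is the
Poisson integral of a probability measure $\nu$ with
$|\int\bar\omega\,d\nu|=\eta|f'(\ii\eta)|$. The boundary function $\psi$ of $g$ is
the density of the absolutely continuous part of $\nu$. Put
$\alpha=\int\min(\psi,1)\,d\lambda$. Then
\[
\Bigl(\int\sqrt\psi\,d\lambda\Bigr)^2\le\alpha\int\max(\psi,1)\,d\lambda
\le\alpha(2-\alpha)=1-(1-\alpha)^2 .
\]
The total variation norm of $\nu-\lambda$ equals $2(1-\alpha)$ and is at least
$|\int\bar\omega\,d\nu|$. So the additional hypothesis gives $1-\alpha\ge1/16$.
$\square$

\medskip
With a sufficiently large absolute constant $C_0$, put
\begin{gather*}
q=\lceil C_0\Lambda\rceil,\qquad J=wq,\qquad \eta=\frac{h}{4(J+1)},\qquad
\ell=\lceil2/\eta\rceil,\\
L=J\ell+1,\qquad N=wL,\qquad \Gamma=8N/\eta\le Cw^4q^3h^{-2}.
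\end{gather*}
Let $M$ be a principal submatrix of $A$ on $N$ consecutive indices. It is block
tridiagonal, with $L$ diagonal blocks of size $w$. The following
\textbf{procedure} constructs a diagonal shift $Z$ for $M$.

\smallskip
1. Put $Z=\ii\eta I$. An index is \emph{free} as long as its entry is $\ii\eta$.

2. For $r=1,\dots,J$, let $a\in\{1,\dots,w\}$ be congruent to $r$ modulo $w$, and
solve $(M+Z)\varphi=e_a$, where $e_a$ is the coordinate vector. Among the free
indices of the first $r\ell$ blocks, form the four sets defined by
$\pm\re(\varphi_j^2)>0$ and $\pm\im(\varphi_j^2)>0$. Choose the set $S$ with the
largest $|\sum_{j\in S}\varphi_j^2|$. Replace all entries of $Z$ on $S$ by one new
Cauchy variable $\zeta_r$.

3. Replace all remaining free entries by one more Cauchy variable $\zeta_{J+1}$.

\begin{lemma}\label{wall}
With probability at least $\frac14$, the final $Z$ and $G=(M+Z)^{-1}$ satisfy
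\begin{equation}\label{good}
\|Z\|\le h,\qquad\|G\|<\Gamma,\qquad\|G_{L1}\|\le h/(4w),
\end{equation}
where $G_{L1}$ is the lower left $w\times w$ block.
\end{lemma}
Proof. Regard the value put on the current group as a variable $z$. If $\im z>0$,
a null vector of $M+Z$ vanishes on that group, so it is also a null vector for
$z=\ii\eta$. By induction, $M+Z$ is invertible for all such $z$ and for all but
finitely many real $z$. Thus the procedure is defined almost surely.

The probability that some $|\zeta_r|>h$ is at most $(J+1)\eta/h=\frac14$.

For $\kappa=1/\Gamma$, the matrix $(M+Z+\ii\kappa I)^{-1}$ is bounded and analytic
in $z$ on the closed upper half-plane. No replacement changes its mean. Taking the
imaginary part of the trace, we find that the eigenvalues $\lambda_j$ of the final
$M+Z$ satisfy $\mathbb E\sum_j\kappa/(\lambda_j^2+\kappa^2)\le N/\eta$. Hence
$\|G\|\ge\Gamma$ has probability at most $2\kappa N/\eta=\frac14$.

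For $1\le a\le w$ and $\varphi=(M+Z)^{-1}e_a$, consider
\[
g_a=-\im e_a^T(M+Z)^{-1}e_a=\eta\sum_{j\ \mathrm{free}}|\varphi_j|^2 .
\]
Let $\varphi^{(x)}$ denote the blocks of $\varphi$. Before the $r$th replacement,
all blocks with $x>(r-1)\ell$ are free. Take such an $x<L$, multiply the equations
of the blocks after $x$ by the numbers $\bar\varphi_j$, and sum. The imaginary part
gives
\[
\eta\sum_{y>x}\|\varphi^{(y)}\|^2\le\|\varphi^{(x)}\|\,\|\varphi^{(x+1)}\| .
\]
Summation over $(r-1)\ell<x\le r\ell$ yields
$\eta\sum_{y>r\ell}\|\varphi^{(y)}\|^2\le g_a/(\ell\eta)\le g_a/2$. So the free
indices of the first $r\ell$ blocks carry at least half of $g_a$. For the $a$ used
at this step it follows that $\eta|\sum_{j\in S}\varphi_j^2|\ge g_a/8$.

Since $M+Z$ is symmetric, the function $f(z)=e_a^T(M+Z)^{-1}e_a$ has
$f'(\ii\eta)=-\sum_{j\in S}\varphi_j^2$. By Lemma~\ref{herg}, the conditional mean
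of $\sqrt{g_a}$ contracts by the factor $e^{-1/512}$ at each of the $q$ steps that
use $a$. It does not increase at the other steps. Initially $g_a\le1/\eta$, so
after the $J$th replacement
\[
\mathbb E\sum_{a=1}^w\sqrt{g_a/\eta}\le w\eta^{-1}e^{-q/512}.
\]
With probability at least $\frac34$, the sum is at most four times this bound.

Let $P$ be the projector onto the indices that are free at that moment. For the
vectors $\varphi$ at the same moment,
$Ge_a=\varphi+(\ii\eta-\zeta_{J+1})GP\varphi$. Outside the first two exceptional
events, therefore, $\|PGe_a\|\le3\Gamma\sqrt{g_a/\eta}$. The last block is still
free, so outside all three events
\[
\|G_{L1}\|\le12\Gamma w\eta^{-1}e^{-q/512}\le Cw^6q^4h^{-3}e^{-q/512}.
\]
This is at most $h/(4w)$ when $C_0$ is large enough. $\square$

\medskip
Proof of Theorem~\ref{band}. Divide the indices into consecutive blocks of size
$w$, the last one possibly shorter. Call every $(L+1)$th block a \emph{junction}.
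The junctions cut the other indices into segments. On each segment that is
followed by a junction, repeat the procedure until \eqref{good} holds. On a final
segment with no junction after it, only the first two inequalities in \eqref{good}
are required. There steps 1 and 3 alone succeed with probability at least
$\frac12$, by the same proof.

Eliminate the unknowns of all segments. The Schur complement on the junctions is
symmetric and block tridiagonal, and its off-diagonal blocks have norm at most
$h/(4w)$. Each diagonal block has at most $w$ eigenvalues. So one of the $w+1$
scalar shifts $-h+2hj/w$, $0\le j\le w$, makes its smallest singular value at least
$h/w$. Use this shift on the junction. The inverse of the shifted Schur complement
then has norm at most $2w/h$. The block inversion formula gives
\[
\|(A+D)^{-1}\|\le\Gamma+(1+\Gamma^2)\,2w/h\le Cw^9\Lambda^6h^{-5}.
\]

One run of the procedure consists of $J$ band solves, each of cost $O(Nw^2)$. The
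conditions \eqref{good} are checked by a band Cholesky factorization of
$(M+Z)^2-\Gamma^{-2}I$ and $w$ further solves. The expected number of runs per
segment is at most four. Testing the shifts costs $O(w^4)$ per junction. The total
expected cost is $O(nw^3\Lambda)$. $\square$

\begin{remark}\rm
Let $B$ be a real square matrix of bandwidth $w$ with $\|B\|\le1$, and let
$\tau\le1$. Apply Theorem~\ref{band} to $BB^T-\tau^2I$ with $h=\eps\tau^2$, and put
$W=(I-D/\tau^2)^{-1/2}$. These weights are found at expected cost linear in $n$.
The proof of Theorem~\ref{weights} applies to them, with $1/\gamma$ polynomial in
$w/(\eps\tau)$ and independent of $n$.
\end{remark}

\section{Limiting examples and conclusions}

The matrix $A=0$ shows that the order $1/h$ in Theorem~\ref{main} is optimal.
Symmetry cannot be dropped. For the nilpotent Jordan block, every invertible $A+D$
with $\|D\|\le h$ has an entry of modulus at least $h^{-n}$ in its inverse. The next
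theorem shows that realness and the bound on the order are needed too.

\begin{theorem}\label{limits}
1) For $n\ge8$, the Hermitian matrix $A_{jl}=\ii\operatorname{sgn}(l-j)$ has order
one, and $\rho_{\min}(A+D)\le8/n$ for every real diagonal $D$ with $\|D\|\le1$.

2) Any constant valid in Theorem~\ref{main} satisfies
$K_w\ge C^{-1}\sqrt{w/\ln w}$ for $w\ge2$.
\end{theorem}
Proof. 1) Put $s_j=\sum_{l>j}x_l-\sum_{l\le j}x_l$. This identifies vectors $x$
with sequences $s_0,\dots,s_n$ such that $s_n=-s_0$. We have
$2x_j=s_{j-1}-s_j$ and $2(Ax)_j=\ii(s_{j-1}+s_j)$. So a real $\lambda$ is an
eigenvalue of $A+D$ exactly when
\[
\prod_{j=1}^n\frac{d_j-\lambda+\ii}{d_j-\lambda-\ii}=-1 .
\]
The product has modulus one. For $|\lambda|\le1$ its argument grows at the rate
$\sum_j2/(1+(d_j-\lambda)^2)\ge2n/5$. Hence there is a root with
$|\lambda|\le5\pi/(2n)<8/n$.

2) Since $K_w\ge1$, we may assume that $n=2w$ is large. Let $U$ be a random
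symmetric unitary matrix from the circular orthogonal ensemble \cite{dyson}. Its
law is invariant under $U\mapsto Q^TUQ$ for unitary $Q$. With respect to the
uniform probability measure, its eigenvalues $e^{\ii\theta_j}$ have density
$|\Delta|/\int|\Delta|$, where $\Delta$ is their Vandermonde determinant. Here
$\int|\Delta|\ge1$, since $\Delta$ has a Fourier coefficient equal to one.

Let $0<\alpha<1$ and $c=\cos(\alpha/2)$, and let $P_k$ be the Chebyshev polynomials
of the first kind. For $k\ge1$ the function
$2(\ii c)^ke^{\ii k\theta/2}P_k(\sin(\theta/2)/c)$ is a monic polynomial of degree
$k$ in $e^{\ii\theta}$. Its modulus is at most $2c^k$ for $|\theta|\le\pi-\alpha$.
Use these polynomials as the columns of $\Delta$. It follows that a given arc of
length $2\alpha$ contains no eigenvalue with probability at most
\[
n!\,2^nc^{\,n(n-1)/2}\le(2n)^ne^{-\alpha^2n(n-1)/16}.
\]

For a fixed diagonal unitary $Z$, the matrix $ZU$ is similar to
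$Z^{1/2}UZ^{1/2}$. So the same bound holds for the probability that
$\rho_{\min}(I-ZU)>\alpha$. Take $\alpha=8\sqrt{\ln n/n}$ and sum over the $n^n$
matrices $Z$ whose diagonal entries are $n$th roots of unity. The sum is less than
one. Hence some $U$ without the eigenvalue $1$ satisfies
$\rho_{\min}(I-ZU)\le\alpha+\pi/n$ for \emph{all} diagonal unitary $Z$.

Write $U=(A-\ii I)(A+\ii I)^{-1}$. Then $A$ is real symmetric and
$\ord A\le n/2=w$. Let $D$ be its shift from Theorem~\ref{main} with $h=1$, and put
$Z=(D+\ii I)^{-1}(D-\ii I)$. Then
\[
I-ZU=2\ii(D+\ii I)^{-1}(A+D)(A+\ii I)^{-1}.
\]
The inverse of this matrix has norm at most $(1+\sqrt2K_w)/\sqrt2\le2K_w$. So
$2K_w\ge(\alpha+\pi/n)^{-1}$. $\square$

\medskip
To sum up, for real symmetric matrices of fixed order a change of the diagonal
improves conditioning as well, up to a constant, as an arbitrary perturbation does
in the worst case. Two points remain open. The true growth of $K_w$ lies somewhere
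between $\sqrt{w/\ln w}$ and $\exp((Cw)^w)$, and we do not know whether it is
polynomial. Nor do we have an efficient algorithm that attains the order $1/h$.
The constants in Sect.~5 have not been optimized, and the method has not been
tested numerically.

\end{document}
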